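\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{emp}{Example}

\newcommand{\D}{\mathcal{R}}
\newcommand{\QL}{\mathcal{R}^{Q}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Egalitarian-equivalent, strategy-proof, and efficient mechanisms for homogeneous objects on connected domains with income effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask on which preference domains \textit{egalitarian-equivalence}, \textit{strategy-proofness}, and \textit{efficiency} are compatible when $m$ identical objects are assigned to $n>m$ unit-demand agents and transfers are unrestricted in sign and in total.
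On every connected domain, we show that the deterministic mechanisms with these properties are exactly those that maximize a symmetric potential, either of the $m$ winners or of the $n-m$ losers.
We then determine when a connected domain has a potential for $k$ agents.
For $k=1$ it always does.
For $k=2$ the preferences must be generated by a symmetric kernel on some range of money, and for $k\ge3$ they must have an additive representation with common utilities of money on some range.
These three requirements are distinct.
Finally, let $2\le m\le n-2$.
A domain that contains the quasi-linear preferences, connected or not, admits such a mechanism if and only if income effects vanish on a common half-line of money.
Soft budget constraints meet this condition, whereas the domains of all preferences with positive, or with negative, income effects admit no such mechanism.
\end{abstract}

\section{Introduction}\label{sec:intro}

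We consider an authority that has $m$ identical objects, such as apartments or licenses, and $n>m$ applicants who each want one.
The authority can charge those whom it serves, and it can also compensate those whom it turns down.
When the sums involved are large, what an object is worth to an applicant depends on how much money she has, so preferences need not be quasi-linear.

The authority has three goals.
There should be a reference bundle that every agent finds exactly as good as her own (\textit{egalitarian-equivalence}, due to \citet{PS78}).
Truthful reporting should be a dominant strategy (\textit{strategy-proofness}).
No Pareto improvement should be available without spending more money (\textit{efficiency}).
We call a mechanism with these three properties \textit{admissible}.

\citet{KS25} prove that, on a rich domain with $m\le n-2$, no admissible mechanism is both individually rational and free of subsidies.
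They respond by weakening \textit{strategy-proofness}.
Another response is to pay the subsidies.
With quasi-linear preferences this works: the Groves mechanism that gives every agent a utility equal to the maximal total surplus is admissible and individually rational.
That mechanism adds up valuations, however, and under income effects the valuations depend on the transfers.
This leads to our question.
\emph{If transfers are unrestricted, on which domains does an admissible mechanism exist, and what form does it take?}

The difficulty is visible with two winners.
Suppose that the reference bundle consists of money only, and let $g_i(y)$ be the sum that agent $i$ finds as good as an object together with $y$ units of money.
A winner must be unable to affect her own transfer, yet both winners must be indifferent to the same sum.
Their transfers $y_1$ and $y_2$ therefore have to solve
\[
g_1\big(y_1(g_2)\big)=g_2\big(y_2(g_1)\big).
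\]
If $g_i(y)=y+v_i$, then $y_1=v_2$ and $y_2=v_1$ is a solution.
In general there may be none.
A \textit{potential of order $k$} is a symmetric solution of the analogous equation for $k$ agents.

Our first result is that, on every connected domain, the admissible mechanisms are exactly the \textit{potential mechanisms} (Theorem \ref{thm1}).
They come in two families.
In the first, the reference bundle never contains an object, and its amount of money is the maximum of a potential of order $m$ over the possible sets of winners.
In the second, the reference bundle always contains an object, and a potential of order $n-m$ is maximized over the possible sets of losers.
We assume neither anonymity nor continuity of the mechanism.
The domain may be infinite-dimensional, and it need not contain any quasi-linear preference.

Our second result identifies the connected domains that have a potential (Theorem \ref{thm2}).
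Order one imposes no restriction.
Order two requires that, on some range of money, the preferences form a one-parameter family generated by a symmetric kernel.
Order three or more requires that, on some range of money, they be additive in a private index and in utilities of money common to all agents.
The two theorems give a necessary and sufficient condition for existence, for every connected domain and all $n>m$ (Corollary \ref{cor1}).
Order two is a separate case: there is a connected domain on which an admissible mechanism exists for two objects, but not for $3\le m\le n-3$ (Proposition \ref{prop2}).

Our third result covers every domain that contains the quasi-linear preferences, whether connected or not.
If $2\le m\le n-2$, an admissible mechanism exists exactly when all income effects vanish above a common level of money, or all vanish below one (Theorem \ref{thm3}).
Our results settle the question for each domain listed by \citet{KS25} (Corollary \ref{cor2}).
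For $2\le m\le n-2$, subsidies remove their impossibility under soft budget constraints.
On the domain of positive income effects, and on that of negative income effects, the impossibility persists even when individual rationality and no subsidy are both dropped.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} describes the model.
Section \ref{sec:mech} defines potential mechanisms, Section \ref{sec:results} characterizes them, and Section \ref{sec:domains} determines when they exist.
Section \ref{sec:concl} concludes.
The proofs are collected in the Appendix.

\section{Related literature}\label{sec:lit}

\subsection{Egalitarian-equivalence and incentives}

For quasi-linear preferences, \citet{O04} studies \textit{egalitarian-equivalent} and \textit{strategy-proof} mechanisms for homogeneous objects and shows that they cannot balance the budget.
\citet{Y12} characterizes the \textit{egalitarian-equivalent} Groves mechanisms for heterogeneous objects, and \citet{CMM14} treat queueing.
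The quasi-linear case of Theorem \ref{thm1} belongs to this line of work, and we claim no novelty for it.
In that case the Groves formula is available from the outset, and the existence of an admissible mechanism is not in doubt.

The closest papers with income effects are \citet{S22}, for heterogeneous objects, and \citet{KS25}, whose model we use.
Both impose individual rationality and rule out subsidies, at least to losers.
This fixes each loser's bundle, and objects can then rarely be assigned.
Here the losers' transfers are unknown functions of the profile, and the answer turns on the shape of the domain.

\subsection{Mechanism design with income effects}

\citet{SS08} and \citet{Sa08} characterize the Vickrey mechanism without quasi-linearity.
For heterogeneous objects, \citet{MS15} and \citet{KMS26} characterize minimum-price Walrasian mechanisms.
These characterizations also restrict transfers.
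\citet{MMP18} find a maximal non-quasi-linear domain for non-dictatorial social choice with payments, and \citet{MM21} show that one additional preference with income effects can destroy efficient combinatorial auctions.
Theorem \ref{thm3} is a result of a similar kind.
In our model, however, \textit{efficiency} and \textit{strategy-proofness} are compatible on every domain, so the restriction on preferences comes from adding fairness.

\subsection{Potentials and additive representations}

Our first step (Lemma \ref{lem:menu}) plays the role of the theorem of \citet{H79} that efficient and \textit{strategy-proof} mechanisms on smoothly connected quasi-linear domains are Groves mechanisms.
The idea of one function that aligns all agents' incentives, and the name potential, come from \citet{MoS96} and, in mechanism design, from \citet{JMM08}.
The passage from separability to additivity in Theorem \ref{thm2} is the theorem of \citet{D60}.

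\section{Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the agents and $m$ the number of objects, with $1\le m<n$.
A \textbf{bundle} is a pair $(x,y)\in\{0,1\}\times\RR$, where $x$ is the number of objects and $y$ is the money \emph{received}.\footnote{Thus $y$ is the negative of the payment in \citet{KS25}.}
An \textbf{object allocation} is a vector $(x_i)_{i\in N}\in\{0,1\}^n$ with $\sum_i x_i\le m$.
An \textbf{allocation} is a list of bundles $z_i=(x_i,y_i)$ whose first components form an object allocation.
Agent $i$ \textbf{wins} if $x_i=1$ and \textbf{loses} otherwise.

A \textbf{preference} $r$ is a complete and transitive relation $\succsim_r$ on bundles with the following properties.
\begin{description}
\item[Money monotonicity.] If $y>y'$, then $(x,y)\succ_r(x,y')$.
\item[Weak object desirability.] $(1,y)\succsim_r(0,y)$ for all $y$.
\item[Finiteness.] Every bundle $(x,y)$ is indifferent to some bundle $(1-x,y')$.
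\end{description}
Define $g_r\colon\RR\to\RR$ by $(1,y)\sim_r(0,g_r(y))$.
Then $g_r$ is an increasing bijection, hence continuous, and $g_r(y)\ge y$.
Conversely, each such function determines one preference.
The \textbf{valuation of $r$ at a bundle $z$} is $v(r;z)=b-a\ge 0$, where $(1,a)\sim_r z\sim_r(0,b)$.

A preference is \textbf{quasi-linear} if $g_r(y)-y$ is a constant $v\ge0$.
We identify it with $v$ and write $\QL$ for the set of these preferences.
A preference has \textbf{positive} (\textbf{negative}) \textbf{income effects} if $g_r(y)-y$ is strictly increasing (strictly decreasing).
Non-negative and non-positive income effects are defined by weak monotonicity.

A \textbf{domain} is a nonempty set $\D$ of preferences, common to all agents.
A \textbf{mechanism} $f$ assigns an allocation $(f_i(R))_{i\in N}$ to each profile $R\in\D^n$.
It is \textbf{admissible} if it has the following three properties.
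\begin{description}
\item[Egalitarian-equivalence.] Each profile $R$ has a \textbf{reference bundle}, that is, a bundle $z_0$ with $f_i(R)\sim_{R_i}z_0$ for all $i$.
\item[Strategy-proofness.] $f_i(R)\succsim_{R_i}f_i(r,R_{-i})$ for all $R\in\D^n$, $i\in N$, and $r\in\D$.
\item[Efficiency.] At no profile $R$ is there an allocation that every agent weakly prefers to $f(R)$, that some agent strictly prefers, and that hands out no more money in total.
\end{description}
We occasionally refer to two further properties, which we do not impose.
\textit{Individual rationality} means $f_i(R)\succsim_{R_i}(0,0)$ for all $R$ and $i$.
\textit{No subsidy} means that no agent ever receives a positive amount of money.

\section{The potential mechanism}\label{sec:mech}

Let $\delta\in\{0,1\}$ stand for the number of objects in the reference bundle, and put
\[
h^0_r=g_r,\qquad h^1_r=g_r^{-1},\qquad k_0=m,\qquad k_1=n-m.
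\]
Thus $(1-\delta,y)\sim_r(\delta,h^\delta_r(y))$.
When all objects are assigned, $k_\delta$ agents consume a number of objects different from $\delta$.

\begin{dfn}
Let $k\ge1$. A \textbf{$\delta$-potential of order $k$} is a symmetric function $F\colon\D^k\to\RR$ for which there is a function $A\colon\D^{k-1}\to\RR$ with
\[
F(r_1,\dots,r_k)=h^\delta_{r_1}\big(A(r_2,\dots,r_k)\big)\qquad\text{for all }r_1,\dots,r_k\in\D.
\]
\end{dfn}

The function $A$ is necessarily symmetric, and it is a constant if $k=1$.
Fixing one argument of a potential of order $k\ge2$ gives a potential of order $k-1$.

\begin{dfn}
A mechanism is a \textbf{potential mechanism} if there are $\delta\in\{0,1\}$ and a $\delta$-potential $F$ of order $k_\delta$ such that, at each profile $R$,
\begin{itemize}
\item[(i)] every agent is indifferent between her bundle and
\[
z_0(R)=\Big(\delta,\ \max_{S\subseteq N,\ |S|=k_\delta}F\big((R_i)_{i\in S}\big)\Big);
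\]
\item[(ii)] the object allocation maximizes $\sum_i v(R_i;z_0(R))\,x_i$.
\end{itemize}
\end{dfn}

Every $\delta$-potential of order $k_\delta$ gives such a mechanism: choose the object allocation by (ii), and then the transfers by (i).

\begin{emp}\label{ex:one}
(One winner or one loser).
Let the domain be arbitrary.
If $m=n-1$, the potential $F(r)=g_r^{-1}(0)$ gives the Vickrey mechanism.
If $m=1$, the potential $F(r)=g_r(0)$ gives its mirror image.
The object goes for free to an agent who would demand the most to give it up, and everyone else receives that amount.
Both mechanisms are individually rational.
\end{emp}

\begin{emp}\label{ex:ql}
(Quasi-linear preferences).
If $F$ is a $0$-potential on $\QL$, then $F(v_1,\dots,v_k)-\sum_jv_j$ does not depend on any of its arguments.
Hence the $0$-potentials are the functions $c+\sum_jv_j$ with $c\in\RR$.
Likewise, the $1$-potentials are the functions $c-\sum_jv_j$.
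Both give Groves mechanisms.
\end{emp}

\begin{emp}\label{ex:common}
(A common utility of money).
Fix an increasing bijection $\varphi$ of $\RR$ with $\varphi(0)=0$.
Consider the preferences represented by $\theta x+\varphi(y)$, where $\theta\ge0$ is private.
Then $\varphi^{-1}(\theta_1+\dots+\theta_k)$ is a $0$-potential for every $k$.
\end{emp}

\begin{prop}\label{prop1}
On any domain, every potential mechanism is admissible.
\end{prop}

\section{Results}\label{sec:results}

\subsection{Connectedness of the domain}

\begin{dfn}
A domain $\D$ is \textbf{connected} if $\{g_r\colon r\in\D\}$ is connected in the topology of pointwise convergence.
\end{dfn}

A domain is connected whenever its functions $g_r$ form a convex set.
This covers the domain of all preferences, $\QL$, and the four domains defined by the sign of income effects.
A family that depends continuously on a parameter in a connected set, as in Example \ref{ex:common}, is also connected.

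\subsection{Characterization}

\begin{thm}\label{thm1}
Let $\D$ be connected.
A mechanism on $\D^n$ satisfies egalitarian-equivalence, strategy-proofness, and efficiency if and only if it is a potential mechanism.
\end{thm}

\textit{Egalitarian-equivalence} allows the reference bundle to contain an object at some profiles and not at others.
By Theorem \ref{thm1}, on a connected domain one choice serves for all profiles.
Moreover, the reference bundle is a symmetric function of the profile, so the agents' names cannot affect their welfare.

The proof has three steps.
First, each agent chooses from a menu of two bundles, and this menu makes a marginal opponent indifferent.
Second, the menu varies continuously with each opponent's report, which prevents a switch between the two kinds of reference bundle.
Third, although the functions $g_r$ may cross, the mechanism ranks all preferences by a single index.
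The potential is read off from the $k_\delta$ agents ranked highest.

\subsection{Independence}

The first three examples use $\D=\QL$ and $m\le n-2$.

\begin{emp}
(Without \textit{egalitarian-equivalence}).
The Vickrey mechanism has the other two properties.
It has no reference bundle when all valuations differ.
\end{emp}

\begin{emp}
(Without \textit{strategy-proofness}).
The pay-as-bid mechanism is efficient and has the reference bundle $(0,0)$, but winners can gain by shading their bids.
\end{emp}

\begin{emp}
(Without \textit{efficiency}).
Always giving $(0,0)$ to everyone has the other two properties.
\end{emp}

\begin{emp}
(Without connectedness).
Let $n=4$ and $m=2$, and let $\D$ consist of the quasi-linear preferences $1$ and $2$.
The Vickrey mechanism is admissible: $(1,-1)$ is a reference bundle if at most two agents have valuation $2$, and $(0,0)$ is one otherwise.
These are the only reference bundles at $(2,1,1,1)$ and $(2,2,2,1)$, respectively.
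Hence it is not a potential mechanism.
\end{emp}

\section{Existence of admissible mechanisms}\label{sec:domains}

\subsection{Connected domains}

We now describe the connected domains that have a potential.
Intervals may be unbounded or consist of one point.
For an interval $\Theta$, the interval $j\Theta=\{j\theta\colon\theta\in\Theta\}$ is the set of sums of $j$ elements of $\Theta$.

\begin{dfn}
A domain $\D$ is \textbf{$\delta$-symmetric} if there are a function $\theta$ from $\D$ onto an interval $\Theta$ and a symmetric continuous function $K\colon\Theta^2\to\RR$, strictly increasing in each argument, such that
\[
(1-\delta,\,y)\sim_r\big(\delta,\,K(\theta(r),y)\big)\qquad\text{for all }r\in\D,\ y\in\Theta.
\]
\end{dfn}

\begin{dfn}
Let $k\ge3$. A domain $\D$ is \textbf{$(\delta,k)$-additive} if there are a function $\theta$ from $\D$ onto an interval $\Theta$ and continuous strictly increasing functions $\alpha\colon(k-1)\Theta\to\RR$ and $\beta\colon k\Theta\to\RR$ such that
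\[
\big(1-\delta,\,\alpha(u)\big)\sim_r\big(\delta,\,\beta(u+\theta(r))\big)\qquad\text{for all }r\in\D,\ u\in(k-1)\Theta.
\]
\end{dfn}

On the ranges of $\alpha$ and $\beta$, additivity says that $r$ is represented by
\[
U_r(1-\delta,y)=\theta(r)+\alpha^{-1}(y),\qquad U_r(\delta,y)=\beta^{-1}(y).
\]
Income effects are allowed, but all agents share the two utilities of money and differ only in the index $\theta(r)$.
Neither definition restricts preferences outside the stated ranges.
If $\Theta$ is a point, both say that there are two bundles, one with an object and one without, between which every preference in $\D$ is indifferent.

\begin{thm}\label{thm2}
Let $\D$ be connected and $\delta\in\{0,1\}$.
\begin{itemize}
\item[(i)] A $\delta$-potential of order one always exists.
\item[(ii)] A $\delta$-potential of order two exists if and only if $\D$ is $\delta$-symmetric.
\item[(iii)] A $\delta$-potential of order $k\ge3$ exists if and only if $\D$ is $(\delta,k)$-additive.
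\end{itemize}
\end{thm}

Theorems \ref{thm1} and \ref{thm2} together answer our question for connected domains.

\begin{cor}\label{cor1}
Let $\D$ be connected.
An admissible mechanism on $\D^n$ exists if and only if, for some $\delta\in\{0,1\}$, one of the following holds: $k_\delta=1$; $k_\delta=2$ and $\D$ is $\delta$-symmetric; or $k_\delta\ge3$ and $\D$ is $(\delta,k_\delta)$-additive.
\end{cor}

The next result shows that order two is strictly less demanding than order three.

\begin{prop}\label{prop2}
Let $\D$ consist of the preferences given by
\[
g_\lambda(y)=y+\lambda+e^{2\lambda+y}+e^{\lambda+2y},\qquad\lambda\in[0,1].
\]
An admissible mechanism on $\D^n$ exists if $m=2$. None exists if $3\le m\le n-3$.
\end{prop}

\subsection{Domains containing the quasi-linear preferences}

When all quasi-linear preferences are possible, the condition is simpler and connectedness is not needed.

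\begin{thm}\label{thm3}
Let $2\le m\le n-2$, and let $\D$ be any domain containing $\QL$.
An admissible mechanism on $\D^n$ exists if and only if there is $c\in\RR$ for which one of the following holds:
\begin{itemize}
\item[(i)] for every $r\in\D$, $g_r(y)-y$ is constant on $[c,\infty)$;
\item[(ii)] for every $r\in\D$, $y-g_r^{-1}(y)$ is constant on $(-\infty,c]$.
\end{itemize}
\end{thm}

Thus, for $2\le m\le n-2$, adding to $\QL$ a single preference with positive or negative income effects rules out every admissible mechanism, however small those effects are.

\subsection{Standard domains}

Fix an interest rate $\rho\ge0$.
The \textbf{soft budget domain} consists of the preferences represented by
$wx+y-\rho\max\{-y-B,0\}$, where the value $w\ge0$ and the budget $B\in(0,\infty]$ are both private.

\begin{cor}\label{cor2}\leavevmode
\begin{itemize}
\item[(i)] If $m\in\{1,n-1\}$, every domain has an admissible and individually rational mechanism.
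\item[(ii)] The soft budget domain has an admissible and individually rational mechanism for all $n>m$.
\item[(iii)] Let $2\le m\le n-2$. There is no admissible mechanism on a domain that contains all preferences with positive income effects, or all preferences with negative income effects.
\end{itemize}
\end{cor}

Part (iii) applies in particular to the domain of all preferences and to the domains of non-negative and of non-positive income effects.

\section{Conclusion}\label{sec:concl}

On a connected domain, unrestricted transfers reconcile \textit{egalitarian-equivalence} with \textit{strategy-proofness} and \textit{efficiency} exactly when the winners or the losers have a potential (Theorem \ref{thm1}).
This is automatic for one agent, requires symmetry for two, and requires additivity for three or more, in each case on the relevant range of money (Theorem \ref{thm2}).
The impossibility of \citet{KS25} therefore has two sources.
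With one object, or with soft budget constraints, it is caused by the restrictions on transfers.
With at least two winners, at least two losers, and all positive or all negative income effects, no transfers can overcome it (Corollary \ref{cor2}).

Our analysis concerns deterministic mechanisms on a common domain and places no bound on the deficit.
We have not characterized existence on disconnected domains that fail to contain $\QL$.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Preliminary lemmas}

Lists of preferences are unordered and may contain repetitions.
We write $+$ for joining lists, $U-r$ for deleting one copy of $r$, and $r^j$ for $j$ copies of $r$.

A point $(a,b)\in\RR^2$ stands for the pair of bundles $(1,a)$ and $(0,b)$.
The \textbf{curve} of $r$ is the graph of $g_r$.
Given a profile and an allocation, the \textbf{welfare point} of agent $i$ is the point $(a_i,b_i)$ on her curve with $(1,a_i)\sim_{R_i}z_i\sim_{R_i}(0,b_i)$.
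There is a reference bundle without an object exactly when all welfare points lie on one horizontal line.
There is one with an object exactly when they all lie on one vertical line.

An agent with preference $r$ who chooses between $(1,a)$ and $(0,b)$ attains the welfare point
\[
\pi_r(a,b)=\big(\max\{a,g_r^{-1}(b)\},\ \max\{g_r(a),b\}\big).
\]
For a list $T$ of $n-1$ preferences, let $\gamma_T(a)$ be the $m$-th largest of the numbers $g_r(a)$, $r\in T$.
Then $\gamma_T$ is an increasing bijection.
Its inverse $\gamma_T^{-1}(b)$ is the $m$-th smallest, and hence the $(n-m)$-th largest, of the numbers $g_r^{-1}(b)$.
Let $\Gamma_T$ be the graph of $\gamma_T$.
Both coordinates increase strictly along $\Gamma_T$, so each $\pi_r$ is injective on $\Gamma_T$.

By \textbf{reflection} we mean exchanging the two coordinates.
It preserves the definitions of $\pi_r$ and $\Gamma_T$ if $g_r$ is replaced by $g_r^{-1}$ and $m$ by $n-m$.
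We apply it only to arguments that do not use the inequality $g_r(y)\ge y$.

\begin{lem}\label{lem:eff}
An allocation with welfare points $(a_i,b_i)$ is efficient if and only if its object allocation maximizes $\sum_i(b_i-a_i)x_i$.
\end{lem}

\begin{proof}
Under an object allocation $x'$, the least total money that leaves nobody worse off is $\sum_ib_i-\sum_i(b_i-a_i)x'_i$.
Making someone strictly better off as well requires more, and any larger amount suffices.
The given allocation spends exactly this least amount for $x'=x$.
\end{proof}

\begin{lem}\label{lem:threshold}
Suppose an allocation is efficient at $R$ and has a reference bundle.
If $i$ wins, then $b_i\ge\gamma_{R_{-i}}(a_i)$.
If $i$ loses, then $b_i\le\gamma_{R_{-i}}(a_i)$.
\end{lem}

\begin{proof}
Let $v_j=b_j-a_j\ge0$.
Since $a_i=a_j$ or $b_i=b_j$, the number $g_{R_j}(a_i)-b_i$ has the same sign as $v_j-v_i$.
We use Lemma \ref{lem:eff}.
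If $i$ wins, at least $n-m$ other agents lose, and they have $v_j\le v_i$.
If $i$ loses, either $m$ other agents win and have $v_j\ge v_i$, or an object is unassigned.
In the latter case $v_i=0\le v_j$ for all $j$.
The claims now follow from the definition of $\gamma_{R_{-i}}$.
\end{proof}

Say that $\D$ has the \textbf{interval property} if $\{g_r(a)\colon r\in\D\}$ is an interval for every $a$.
Connected domains have this property.
So do domains containing $\QL$, for which the set is $[a,\infty)$.

\begin{lem}\label{lem:menu}
Let $\D$ have the interval property, and let $f$ be admissible.
For each list $T$ of $n-1$ preferences there is a unique point $M(T)\in\Gamma_T$ such that an agent with preference $r$ has the welfare point $\pi_r(M(T))$ whenever the other agents report $T$, in any order.
\end{lem}

\begin{proof}
Fix $i$ and $R_{-i}$, and write $\gamma=\gamma_{R_{-i}}$.
By \textit{strategy-proofness}, all winning reports of $i$ yield the same bundle $(1,a)$, and all losing reports yield the same bundle $(0,b)$.
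If every report wins, put $M_i(R_{-i})=(a,\gamma(a))$.
If every report loses, put $M_i(R_{-i})=(\gamma^{-1}(b),b)$.
In both cases Lemma \ref{lem:threshold} shows that the welfare point of $r$ is $\pi_r(M_i(R_{-i}))$.

Otherwise some report $r^+$ wins and some report $r^-$ loses.
Put $M_i(R_{-i})=(a,b)$.
The welfare point of $r$ is $\pi_r(a,b)$ by \textit{strategy-proofness}, and we must show that $b=\gamma(a)$.

Suppose $b<\gamma(a)$.
We have $g_{r^-}(a)\le b$ by \textit{strategy-proofness} and $g_{r^+}(a)\ge\gamma(a)$ by Lemma \ref{lem:threshold}.
Hence some $r\in\D$ has $b<g_r(a)<\gamma(a)$.
This preference wins, contrary to Lemma \ref{lem:threshold}.

Suppose $b>\gamma(a)$, and choose $a'$ with $a<a'<\gamma^{-1}(b)$.
We have $g_{r^+}(a')>g_{r^+}(a)\ge b$.
Lemma \ref{lem:threshold} gives $g_{r^-}^{-1}(b)\ge\gamma^{-1}(b)$, so $g_{r^-}(a')<b$.
Hence some $r\in\D$ has $g_r(a')=b$.
This preference loses and has the welfare point $(a',b)$ with $b>\gamma(a')$, again contrary to Lemma \ref{lem:threshold}.

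Uniqueness follows from the injectivity of $\pi_r$ on $\Gamma_{R_{-i}}$.
It remains to show that names do not matter.
If $R_i=R_j$, agents $i$ and $j$ have the same welfare point by \textit{egalitarian-equivalence}, and $\Gamma_{R_{-i}}=\Gamma_{R_{-j}}$.
By injectivity, $M_i(R_{-i})=M_j(R_{-j})$.
Regard $(i,R_{-i})$ as a placement of $n-1$ preferences in $n$ positions, with position $i$ vacant.
We have shown that moving a preference into the vacant position does not change the point.
One such move puts the vacancy anywhere, and three moves exchange any two occupied positions.
Hence all placements of the same list give the same point.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

A potential mechanism is \textit{egalitarian-equivalent} by definition and \textit{efficient} by Lemma \ref{lem:eff}.
Fix an agent and the list $T$ of the others' reports.
Let $\bar A$ be the maximum of $A$ over the sublists of $T$ of length $k_\delta-1$, and $\bar F$ the maximum of $F$ over those of length $k_\delta$.
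Put
\begin{equation}\label{eq:menu}
(a,b)=(\bar A,\bar F)\ \text{ if }\delta=0,\qquad(a,b)=(\bar F,\bar A)\ \text{ if }\delta=1.
\end{equation}
We claim that $(a,b)\in\Gamma_T$ and that the agent's welfare point is $\pi_r(a,b)$ when her preference is $r$.

By reflection we may take $\delta=0$.
The reference bundle at $T+r$ is $(0,\max\{g_r(a),b\})$, which proves the second claim.
Let $W$ attain $\bar F$ and let $Y$ attain $\bar A$.
Each of the $m$ members $t$ of $W$ has $g_t(a)\ge g_t(A(W-t))=b$.
Each of the $n-m$ members $t$ of $T-Y$ has $g_t(a)=F(Y+t)\le b$.
Hence $\gamma_T(a)=b$.

If $g_r(a)<b$, the welfare point $(g_r^{-1}(b),b)$ lies strictly below $\Gamma_T$, so $r$ loses by Lemma \ref{lem:threshold}.
If $g_r(a)>b$, the welfare point $(a,g_r(a))$ lies strictly above $\Gamma_T$, so $r$ wins.
If $g_r(a)=b$, the welfare point is $(a,b)$.
Thus every report yields $(1,a)$ or $(0,b)$, and the truthful report yields a most preferred one of the two.
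This proves \textit{strategy-proofness}.\qed

\subsection{Proof of Theorem \ref{thm1}}

\textbf{If.} This is Proposition \ref{prop1}.

\medskip\noindent
\textbf{Only if.}
Let $\D$ be connected, let $f$ be admissible, and let $M$ be given by Lemma \ref{lem:menu}.
We may treat profiles as lists.
Call a profile \textbf{horizontal} or \textbf{vertical} if its welfare points lie on a line of that kind.
Call it \textbf{flat} if it is both, that is, if its welfare points coincide.

\begin{lem}\label{lem:cont}
For each list $S$ of $n-2$ preferences, $M(S+r)$ is continuous in $r$.
\end{lem}

\begin{proof}
For fixed $u$, both $g_r(u)$ and $\gamma_{S+r}(u)$ are continuous in $r$.
So is $g_r^{-1}(u)$, because $g_r^{-1}(u)-a$ has the same sign as $u-g_r(a)$ for every $a$.

Fix $r_0$, let $(a_0,b_0)=M(S+r_0)$ and $p=\pi_{r_0}(a_0,b_0)$, and let $r\to r_0$.
At the profile $S+r_0+r$, the welfare point $\pi_r(a_0,b_0)$ of $r$ tends to $p$.
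The welfare point $\pi_{r_0}(M(S+r))$ of $r_0$ shares a coordinate with it and lies on the curve of $r_0$, which passes through $p$.
Hence it also tends to $p$.

Write $M(S+r)=(a_r,b_r)$ and $H_r(u)=\max\{g_{r_0}(u),\gamma_{S+r}(u)\}$.
We have just shown that $H_r(a_r)\to H_{r_0}(a_0)$.
Each $H_r$ is strictly increasing, and $H_r(a_0\pm\varepsilon)\to H_{r_0}(a_0\pm\varepsilon)$ for every $\varepsilon>0$.
So eventually $|a_r-a_0|<\varepsilon$, and then $\gamma_{S+r}(a_0-\varepsilon)<b_r<\gamma_{S+r}(a_0+\varepsilon)$.
It follows that $(a_r,b_r)\to(a_0,b_0)$.
\end{proof}

Let $\omega(r)=M(r^{n-1})$.
This point lies on the curve of $r$, and it is everyone's welfare point at $r^n$.

\begin{lem}\label{lem:flat}
A profile is flat if and only if $\omega$ takes the same value on all its members.
\end{lem}

\begin{proof}
Let $U$ be flat with common welfare point $p$, and let $r\in U$.
Then $p\in\Gamma_{U-r}$ and $\pi_r(p)=p$, so $M(U-r)=p$ by injectivity.
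Replace $r$ by any $r'$ whose curve passes through $p$.
The welfare point of $r'$ is $p$.
Every other welfare point shares a coordinate with $p$ and lies on a curve through $p$, so it equals $p$.
By repetition, every profile whose curves all pass through $p$ is flat with welfare point $p$.

Applying this to $r^n$ gives $\omega(r)=p$ for each $r\in U$.
Conversely, if $\omega=p$ on a profile, apply the same observation starting from the flat profile $r^n$, where $r$ is any of its members.
\end{proof}

\begin{lem}\label{lem:dich}
Either every profile is horizontal or every profile is vertical.
\end{lem}

\begin{proof}
First let $n\ge3$.
Call a pair $\{r,r'\}$ \textit{separated} if $\omega(r)\ne\omega(r')$.
Let $T$ be a list of $n-1$ preferences that contains a separated pair.
Consider the set of $t\in\D$ for which $T+t$ is horizontal and the set for which it is vertical.
These sets cover $\D$.
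They are closed by Lemma \ref{lem:cont} and disjoint by Lemma \ref{lem:flat}.
By connectedness, one of them is empty.

Changing the other members one at a time, we see that all profiles containing a given separated pair have the same orientation.
Two separated pairs with a common member fit into one profile, so their orientations agree.
Given separated pairs $\{r,r'\}$ and $\{t,t'\}$, at least one of $\{r,t\}$ and $\{r',t\}$ is separated, and it links them.
Hence all separated pairs have the same orientation.
Profiles without a separated pair are flat, so the claim follows.

Now let $n=2$, and write $\omega(r)=(a,b)$ and $\omega(r')=(a',b')$.
The second coordinates of the welfare points at $r+r'$ are the values of the strictly increasing function $\max\{g_r,g_{r'}\}$ at $a'$ and at $a$.
So the profile is horizontal exactly when $a=a'$.
By reflection, it is vertical exactly when $b=b'$.
Thus any two values of $\omega$ share a coordinate.
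If all have the same first coordinate, every profile is horizontal.
If two have different first coordinates, they share their second coordinate, and every other value must share it too.
Then every profile is vertical.
\end{proof}

Assume from now on that every profile is horizontal. The vertical case will follow by reflection.
Let $s(U)$ be the common second coordinate of the welfare points at $U$.
Then
\begin{equation}\label{eq:s}
s(T+r)=\max\{g_r(a),b\},\qquad\text{where }(a,b)=M(T).
\end{equation}

\begin{lem}\label{lem:replace}
Let $S$ be a list of $n-2$ preferences.
If $s(S+t+r)>s(S+t+r')$, then $s(S+r'+r)>s(S+r'+r')$.
\end{lem}

\begin{proof}
Write $(a,b)=M(S+r)$, $(a',b')=M(S+r')$, $\gamma=\gamma_{S+r}$, and $\gamma'=\gamma_{S+r'}$.
As a function of one entry, the $m$-th largest number in a list is the projection of that entry onto a closed interval determined by the other entries.
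Therefore
\begin{equation}\label{eq:clamp}
\gamma(u)<\gamma'(u)\quad\Longrightarrow\quad g_r(u)\le\gamma(u)\ \text{ and }\ \gamma'(u)\le g_{r'}(u),
\end{equation}
and the same holds with the roles of $r$ and $r'$ exchanged.

Suppose $a>a'$ and $b\le b'$.
Then $\gamma(a')<b\le b'=\gamma'(a')$ and $\gamma(a)=b\le b'<\gamma'(a)$.
By \eqref{eq:clamp}, $g_r(a')<b'<g_{r'}(a)$.
But \eqref{eq:s} gives
\[
\max\{g_r(a'),b'\}=s(S+r+r')=\max\{g_{r'}(a),b\},
\]
where the left side is $b'$ and the right side exceeds $b'$.
This contradiction shows that $a>a'$ implies $b>b'$.
Symmetrically, $a<a'$ implies $b<b'$.

The hypothesis reads $\max\{g_t(a),b\}>\max\{g_t(a'),b'\}$.
By the previous paragraph, it forces $a\ge a'$ and $b>b'$.
We must show that $\max\{g_{r'}(a),b\}>\max\{g_{r'}(a'),b'\}$.
This is clear if $a>a'$.
If $a=a'$, then $\gamma'(a)=b'<b=\gamma(a)$, and \eqref{eq:clamp} with the roles exchanged gives $g_{r'}(a)\le b'$.
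The two maxima are then $b$ and $b'$.
\end{proof}

Define the \textbf{index} of $r$ by $q(r)=s(r^n)$.

\begin{lem}\label{lem:mono}
If $s(T+r)>s(T+r')$ for some list $T$ of $n-1$ preferences, then $q(r)>q(r')$.
Hence replacing a member of a profile by one with a weakly higher index never lowers $s$.
\end{lem}

\begin{proof}
Let $s_j=s(r^j+(r')^{n-j})$ for $0\le j\le n$.
Lemma \ref{lem:replace} lets us replace the members of $T$ by $r'$, one at a time, while keeping the strict inequality.
Hence $s_1>s_0$.

For any $T'$, $t$, and $t'$, we have
\begin{equation}\label{eq:rise}
\sigma=s(T'+t)>s(T'+t')\quad\Longrightarrow\quad g_t^{-1}(\sigma)<g_{t'}^{-1}(\sigma).
\end{equation}
Indeed, with $(a,b)=M(T')$, equation \eqref{eq:s} gives $g_t(a)=\sigma>g_{t'}(a)$.

If the sequence $(s_j)$ ever fell, there would be $1\le i\le j<n$ with $s_{i-1}<s_i=\dots=s_j>s_{j+1}$.
Put $\sigma=s_i$.
By \eqref{eq:rise}, the rise gives $g_r^{-1}(\sigma)<g_{r'}^{-1}(\sigma)$, and the fall gives the opposite inequality.
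So the sequence never falls, and $q(r)=s_n\ge s_1>s_0=q(r')$.
\end{proof}

\begin{lem}\label{lem:pot}
There is a $0$-potential $F$ of order $m$ such that, for every profile $U$, $s(U)$ is the maximum of $F$ over the sublists of $U$ of length $m$.
\end{lem}

\begin{proof}
\textsc{Step 1.}
Fix $U$, and put $\sigma=s(U)$ and $y_r=g_r^{-1}(\sigma)$ for $r\in\D$.
Call a sublist $W$ of length $m$ \textit{leading} if $y_r\le y_{r'}$ for all $r\in W$ and $r'\in U-W$.
For $r\in U$, let $(a,b)=M(U-r)$.
Equation \eqref{eq:s} says that $\sigma=\max\{g_r(a),\gamma_{U-r}(a)\}$, so $a=\min\{y_r,\gamma_{U-r}^{-1}(\sigma)\}$.
Here $\gamma_{U-r}^{-1}(\sigma)$ is the $m$-th smallest of the numbers $y_t$, $t\in U-r$.
For leading $W$ we obtain two facts.
\begin{itemize}
\item[(a)] If $r\in W$, the first coordinate of $M(U-r)$ is $y_r$.
\item[(b)] If $r\in U-W$, then $M(U-r)=(\max_{t\in W}y_t,\sigma)$. By \eqref{eq:s}, replacing $r$ by any $r'$ with $y_{r'}\ge\max_{t\in W}y_t$ leaves $s$ unchanged and keeps $W$ leading.
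\end{itemize}

\textsc{Step 2.} \textit{Any $m$ members of $U$ with the highest indices form a leading sublist.}

Let $W'$ be leading, and let $r\in W'$ and $r'\in U-W'$ satisfy $y_r<y_{r'}$.
We first show that $q(r)>q(r')$.
By (b), the profile $U'=W'+(r')^{n-m}$ has $s(U')=\sigma$, and $W'$ is leading in it.
By (a), $M(U'-r)=(y_r,b)$ for some $b$.
Since $\gamma_{U'-r}^{-1}(\sigma)=y_{r'}>y_r$, we have $b<\sigma$.
Also $g_{r'}(y_r)<\sigma$.
Thus $s(U'-r+r')<s(U')$, and Lemma \ref{lem:mono} gives $q(r)>q(r')$.

Now let $W$ consist of $m$ members with the highest indices, and regard sublists as sets of positions in $U$.
If $W'\ne W$, pick $r\in W'\setminus W$ and $r'\in W\setminus W'$.
Then $q(r)\le q(r')$, so $y_r=y_{r'}$.
Exchanging them keeps $W'$ leading and enlarges its overlap with $W$.
By repetition, $W$ is leading.

\textsc{Step 3.} \textit{Definition of $F$.}

Let $W$ be any list of $m$ preferences.
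Call a list $L$ of $n-m$ preferences \textit{low} for $W$ if no index in $L$ exceeds any index in $W$.
Such lists exist: take copies of a member of $W$ with the least index.
Let $L$ and $L'$ be low for $W$.
By Step 2, $W$ is leading in $W+L$.
By (b), $s(W+L)=s(W+t^{n-m})$, where $t\in W$ maximizes $g_t^{-1}(s(W+L))$.
Lemma \ref{lem:mono} gives $s(W+t^{n-m})\ge s(W+L')$.
Hence $s(W+L)\ge s(W+L')$, and by symmetry the two are equal.
Define $F(W)$ to be this common value.

\textsc{Step 4.} \textit{$F$ has the required properties.}

Let $Y$ be a list of $m-1$ preferences, and let $r,r'\in\D$.
Let $t$ have the least index in $Y+r+r'$.
Then $t^{n-m}$ is low for both $Y+r$ and $Y+r'$.
By Step 2 and (a), both $g_r^{-1}(F(Y+r))$ and $g_{r'}^{-1}(F(Y+r'))$ equal the first coordinate of $M(Y+t^{n-m})$.
So $A(Y)=g_r^{-1}(F(Y+r))$ does not depend on $r$, and $F$ is a $0$-potential.

Finally, let $t$ have the least index in a profile $U$.
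For each sublist $W$ of length $m$, Lemma \ref{lem:mono} gives $F(W)=s(W+t^{n-m})\le s(U)$.
If $W$ has the highest indices, then $U-W$ is low for $W$, and $F(W)=s(U)$.
\end{proof}

We can now finish the proof.
In the horizontal case, $(0,s(U))$ is a reference bundle for $U$.
Lemma \ref{lem:pot} gives condition (i) of a potential mechanism with $\delta=0$.
The proofs of Lemmas \ref{lem:replace}--\ref{lem:pot} use only \eqref{eq:s}, the relation $M(T)\in\Gamma_T$, and the fact that the $g_r$ are increasing bijections.
In the vertical case, reflection therefore gives a $1$-potential of order $n-m$ and condition (i) with $\delta=1$.
In both cases condition (ii) follows from Lemma \ref{lem:eff}.\qed

\subsection{Proof of Theorem \ref{thm2}}

We use the following case of Theorem 3 of \citet{D60}.

\begin{fact}\label{fact}
Let $J$ be a nondegenerate interval and $k\ge3$.
Let $\Phi\colon J^k\to\RR$ be continuous and strictly increasing in each argument.
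Suppose that the ordering induced by $\Phi$ on any group of coordinates does not depend on the values of the remaining coordinates.
Then there are continuous functions $u_1,\dots,u_k\colon J\to\RR$ such that $\sum_ju_j(p_j)$ represents the same ordering of $J^k$ as $\Phi$.
\end{fact}

Write $h_r=h_r^\delta$. For (i), take $F(r)=h_r(0)$. We prove (ii) and (iii) together.

\medskip\noindent
\textbf{If.}
For (ii), take $F(r,r')=K(\theta(r),\theta(r'))$ and $A=\theta$.
For (iii), take $F(W)=\beta(\sum_{r\in W}\theta(r))$ and $A(Y)=\alpha(\sum_{r\in Y}\theta(r))$.

\medskip\noindent
\textbf{Only if.}
Let $F$ be a $\delta$-potential of order $k\ge2$.
For lists $Y,Y'$ of length $k-1$, the difference $F(t+Y)-F(t+Y')$ has the sign of $A(Y)-A(Y')$, whatever $t$ is.
Changing common members one at a time, we obtain, for lists $V,V'$ of equal length and $Z$ of the complementary length,
\begin{equation}\label{eq:sep}
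\text{the sign of }F(V+Z)-F(V'+Z)\text{ does not depend on }Z.
\end{equation}

Fix $r_0\in\D$, and let $p(r)=F(r+r_0^{k-1})=h_r(A(r_0^{k-1}))$.
By connectedness, $J=p(\D)$ is an interval.
By \eqref{eq:sep},
\[
F(r_1,\dots,r_k)=\Phi(p(r_1),\dots,p(r_k))
\]
for a symmetric function $\Phi\colon J^k\to\RR$ that is strictly increasing in each argument.
With all arguments but one fixed, the range of $\Phi$ has the form $\{h_r(A(Y))\colon r\in\D\}$, which is an interval.
So $\Phi$ is continuous in each argument.
Being monotone in each argument, it is jointly continuous.

If $k=2$, put $\theta=A=h_{r_0}^{-1}\circ p$, $\Theta=h_{r_0}^{-1}(J)$, and $K(y,y')=\Phi(h_{r_0}(y),h_{r_0}(y'))$.
Then $h_r(\theta(r'))=F(r,r')=K(\theta(r),\theta(r'))$ for all $r,r'$, so $\D$ is $\delta$-symmetric.

Let $k\ge3$.
If $J$ is a point, then $F$ and $A$ are constant, and we take $\Theta=\{0\}$, $\alpha(0)=A$, and $\beta(0)=F$.
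Otherwise \eqref{eq:sep} allows us to apply Fact \ref{fact}.
Since $\Phi$ is symmetric, permuting the functions $u_j$ cyclically gives further representations of the same ordering.
Their sum $\sum_j\eta(p_j)$, where $\eta=u_1+\dots+u_k$, represents it as well.

Put $\theta=\eta\circ p$ and $\Theta=\eta(J)$.
Then $F(W)=\beta(\sum_{r\in W}\theta(r))$ for a strictly increasing function $\beta$ on $k\Theta$.
Its range is the interval $\Phi(J^k)$, so $\beta$ is continuous.
Define $\alpha(u)=h_{r_0}^{-1}(\beta(u+\theta(r_0)))$ on $(k-1)\Theta$.
Each $u\in(k-1)\Theta$ equals $\sum_{t\in Y}\theta(t)$ for some list $Y$ of length $k-1$, and then $\alpha(u)=A(Y)$.
Hence $h_r(\alpha(u))=F(Y+r)=\beta(u+\theta(r))$ for every $r$.
So $\D$ is $(\delta,k)$-additive.\qed

\subsection{Proof of Proposition \ref{prop2}}

Let $G(\lambda,y)=y+\lambda+e^{2\lambda+y}+e^{\lambda+2y}$ on $\RR^2$.
Since $G$ is symmetric, $F(\lambda,\lambda')=G(\lambda,\lambda')=g_\lambda(\lambda')$ is a $0$-potential of order two.
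Proposition \ref{prop1} gives the first claim.

Suppose that an admissible mechanism exists with $3\le m\le n-3$.
The domain is connected, so by Theorem \ref{thm1} it has a potential of order at least three, and hence one of order three.
By Theorem \ref{thm2} it is $(\delta,3)$-additive for some $\delta$.
Since $h^\delta_\lambda(y)$ is continuous and strictly monotone in $\lambda$, so is $\theta(\lambda)$.
In particular, $\Theta$ is nondegenerate.
On some open rectangle $I\times I'$ we therefore have
\[
\psi(G(\lambda,y))=\eta(\lambda)+\varphi(y)
\]
with $\psi,\eta,\varphi$ continuous and strictly increasing.
Indeed, take $(\psi,\eta,\varphi)=(\beta^{-1},\theta,\alpha^{-1})$ if $\delta=0$, and $(\alpha^{-1},-\theta,\beta^{-1})$ if $\delta=1$.

We apply the classical derivative test for additivity, known in nomography as Saint-Robert's criterion, after checking differentiability.
The monotone function $\psi$ is differentiable almost everywhere.
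For each $y\in I'$, the open interval $G(I,y)$ contains a point at which $\psi$ is differentiable, so $\varphi$ is differentiable at $y$.
Likewise, $\eta$ is differentiable on $I$.
Since $G(\lambda,\cdot)$ is a diffeomorphism, $\psi$ is differentiable on $G(I\times I')$.
Thus
\[
\psi'(G)\,\partial_\lambda G=\eta'(\lambda),\qquad\psi'(G)\,\partial_yG=\varphi'(y).
\]
Both partial derivatives of $G$ are positive.
If $\varphi'$ vanished somewhere, $\eta'$ would vanish on all of $I$, which is impossible.
Hence the ratio
\[
E(\lambda,y)=\frac{\partial_\lambda G}{\partial_yG}=\frac{1+2e^{2\lambda+y}+e^{\lambda+2y}}{1+e^{2\lambda+y}+2e^{\lambda+2y}}
\]
equals $\eta'(\lambda)/\varphi'(y)$ on $I\times I'$.
The identity $E(\lambda,y)E(\lambda',y')=E(\lambda,y')E(\lambda',y)$ then holds on an open set, and by analyticity it holds on $\RR^4$.
Letting $\lambda',y'\to-\infty$ gives $E\equiv1$.
But $E(\lambda,y)\ne1$ for $\lambda\ne y$, a contradiction.\qed

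\subsection{Proof of Theorem \ref{thm3}}

\textbf{If.}
Let $\theta(r)\ge0$ be the constant in (i) or (ii).
Under (i), $c+\sum_j\theta(r_j)$ is a $0$-potential of every order.
Under (ii), $c-\sum_j\theta(r_j)$ is a $1$-potential of every order.
Apply Proposition \ref{prop1}.

\medskip\noindent
\textbf{Only if.}
Let $f$ be admissible.
Since $\D$ has the interval property, Lemma \ref{lem:menu} provides $M$ for all lists from $\D$.
By Theorem \ref{thm1}, the restriction of $f$ to quasi-linear profiles is a potential mechanism.
Its potential is given by Example \ref{ex:ql}, for some $\delta$ and $c$.
By the injectivity of $\pi_r$ on $\Gamma_T$, formula \eqref{eq:menu} gives $M(T)$ for every quasi-linear list $T$.
Fix $r\in\D$.

\medskip\noindent
\textsc{Case 1: $\delta=0$.}
Let $S$ consist of $n-2$ copies of the quasi-linear preference $0$, and let $u\ge0$ be another quasi-linear preference.
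Since $m\ge2$, formula \eqref{eq:menu} gives $M(S+u)=(c+u,c+u)$.
Also because $m\ge2$, the function $\gamma_{S+r}$ is the identity, so $M(S+r)=(d,d)$ for some $d$.
At the profile $S+u+r$, the welfare points of $r$ and $u$ are
\[
\big(c+u,\ g_r(c+u)\big)\qquad\text{and}\qquad(d,\ d+u).
\]
They share a coordinate.
Hence $g_r(c+u)=d+u$ for all $u\ge0$ except possibly $u=d-c$, and by continuity for all $u\ge0$.
This is (i).

\medskip\noindent
\textsc{Case 2: $\delta=1$.}
Fix $\bar u>0$, and choose $v>\bar u$ so large that $g_r(c-v)<c-\bar u$.
Let $S$ consist of $m$ copies of the quasi-linear preference $v$ and $n-m-2$ copies of $0$.
For $u\in[0,\bar u]$, formula \eqref{eq:menu} gives $M(S+u)=(c-u-v,\,c-u)$.
Since $m\ge2$, we have $\gamma_{S+r}(a)=a+v$, so $M(S+r)=(d-v,d)$ for some $d$.
By the choice of $v$, the welfare points of $r$ and $u$ at $S+u+r$ are
\[
\big(g_r^{-1}(c-u),\ c-u\big)\qquad\text{and}\qquad(d-u,\ d).
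\]
As in Case 1, $g_r^{-1}(c-u)=d-u$ for all $u\in[0,\bar u]$.
Thus $y-g_r^{-1}(y)$ is constant on $[c-\bar u,c]$.
Since $\bar u$ was arbitrary, (ii) holds.\qed

\subsection{Proof of Corollary \ref{cor2}}

(i) This follows from Example \ref{ex:one} and Proposition \ref{prop1}.

(ii) A preference with value $w$ has $g_r(y)=y+w$ for all $y\ge0$, whatever its budget.
Hence $w_1+\dots+w_m$ is a $0$-potential of order $m$.
It is non-negative, so the associated mechanism is individually rational.

(iii) Admissibility is preserved by restricting the domain.
It therefore suffices to consider the domain of positive income effects and that of negative income effects, both of which are connected.
Suppose that one of them has an admissible mechanism.
By Theorem \ref{thm1} it has a potential of order at least two, and hence one of order two.
By Theorem \ref{thm2} it is $\delta$-symmetric for some $\delta$.

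For $d\in\RR$, consider the two preferences $r,r'$ given by
\[
g(a)=a+2+\mu\arctan(a-d),
\]
with $\mu\in\{1/3,1/2\}$ in the positive case and $\mu\in\{-1/3,-1/2\}$ in the negative case.
They belong to the domain, and their curves meet only at $(d,d+2)$.
Fix $y\in\Theta$ and take $d=y-2\delta$.
Then $h_r^\delta$ and $h_{r'}^\delta$ agree at $y$ and nowhere else.
Since $K$ is strictly increasing, $\theta(r)=\theta(r')$, so the two functions agree on $\Theta$.
Hence $\Theta=\{y\}$, and $h^\delta_t(y)$ is the same for every $t$ in the domain.
This fails for the two preferences obtained from any other value of $d$.\qed

\begin{thebibliography}{99}

\bibitem[Chun et~al.(2014)]{CMM14}
Chun, Y., Mitra, M., and Mutuswami, S. (2014). Egalitarian equivalence and strategyproofness in the queueing problem. \textit{Economic Theory}, 56.

\bibitem[Debreu(1960)]{D60}
Debreu, G. (1960). Topological methods in cardinal utility theory. In Arrow, K.~J., Karlin, S., and Suppes, P., editors, \textit{Mathematical Methods in the Social Sciences, 1959}. Stanford University Press.

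\bibitem[Holmstr\"om(1979)]{H79}
Holmstr\"om, B. (1979). Groves' scheme on restricted domains. \textit{Econometrica}, 47.

\bibitem[Jehiel et~al.(2008)]{JMM08}
Jehiel, P., Meyer-ter-Vehn, M., and Moldovanu, B. (2008). Ex-post implementation and preference aggregation via potentials. \textit{Economic Theory}, 37.

\bibitem[Kazumura et~al.(2026)]{KMS26}
Kazumura, T., Mishra, D., and Serizawa, S. (2026). Equity in auction design with unit-demand agents and non-quasilinear preferences. arXiv:2602.16211.

\bibitem[Kurashita and Sakai(2025)]{KS25}
Kurashita, H. and Sakai, R. (2025). Egalitarian-equivalent and strategy-proof mechanisms in homogeneous multi-object allocation problems. arXiv:2507.09152.

\bibitem[Ma et~al.(2018)]{MMP18}
Ma, H., Meir, R., and Parkes, D.~C. (2018). Social choice with non quasi-linear utilities. arXiv:1804.02268.

\bibitem[Malik and Mishra(2021)]{MM21}
Malik, K. and Mishra, D. (2021). Pareto efficient combinatorial auctions: dichotomous preferences without quasilinearity. \textit{Journal of Economic Theory}, 191.

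\bibitem[Monderer and Shapley(1996)]{MoS96}
Monderer, D. and Shapley, L.~S. (1996). Potential games. \textit{Games and Economic Behavior}, 14.

\bibitem[Morimoto and Serizawa(2015)]{MS15}
Morimoto, S. and Serizawa, S. (2015). Strategy-proofness and efficiency with non-quasi-linear preferences: a characterization of minimum price Walrasian rule. \textit{Theoretical Economics}, 10.

\bibitem[Ohseto(2004)]{O04}
Ohseto, S. (2004). Implementing egalitarian-equivalent allocation of indivisible goods on restricted domains. \textit{Economic Theory}, 23.

\bibitem[Pazner and Schmeidler(1978)]{PS78}
Pazner, E.~A. and Schmeidler, D. (1978). Egalitarian equivalent allocations: a new concept of economic equity. \textit{Quarterly Journal of Economics}, 92.

\bibitem[Saitoh and Serizawa(2008)]{SS08}
Saitoh, H. and Serizawa, S. (2008). Vickrey allocation rule with income effect. \textit{Economic Theory}, 35.

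\bibitem[Sakai(2008)]{Sa08}
Sakai, T. (2008). Second price auctions on general preference domains: two characterizations. \textit{Economic Theory}, 37.

\bibitem[Shinozaki(2022)]{S22}
Shinozaki, H. (2022). Egalitarian-equivalence and strategy-proofness in the object allocation problem with non-quasi-linear preferences. \textit{Games}, 13.

\bibitem[Yengin(2012)]{Y12}
Yengin, D. (2012). Egalitarian-equivalent Groves mechanisms in the allocation of heterogenous objects. \textit{Social Choice and Welfare}, 38.

\end{thebibliography}

\end{document}
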